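\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\sat}{\vDash}
\newcommand{\imp}{\rightarrow}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\Van}{\operatorname{Van}}
\newcommand{\inst}{\operatorname{inst}}
\newcommand{\vars}{\operatorname{vars}}
\newcommand{\Ack}{\operatorname{Ack}}
\newcommand{\suc}{\mathsf{s}}
\newcommand{\ACK}{\textup{\textsc{Ackermann}}}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}

\newtheorem{defin}{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{exmp}{Example}

\title{Deciding Monadic Shallow Linear Clauses with Dismatching and Polynomial Disequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

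\begin{abstract}
Approximation-refinement attacks first-order satisfiability through the monadic shallow linear (MSL) fragment. We determine which constraints on terms this fragment can carry. Herbrand satisfiability of finite MSL clause sets over a finite signature, Horn or not, remains decidable under arbitrary dismatching constraints. More generally, it remains decidable under polynomial disequations between rational quantities that are computed from terms by polynomial recursion. The problem is Ackermann-complete, and it is already hard for Horn clauses with constraints $x\neq y$. An unsatisfiable set has a conflicting core of at most Ackermannian height. A satisfiable set may have no regular model, but we can compute a model given by a tree automaton with polynomial tests. Finally, we classify all finite sets of constraint relations that are first-order definable in an infinite term algebra of finite signature. MSL satisfiability is NExpTime-complete, Ackermann-complete or undecidable, and it is decidable exactly if every relation is a conjunction of dismatching constraints.
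\end{abstract}

\section{Introduction}\label{sec:intro}

The calculus of Teucke and Weidenbach~\cite{TW15} over-approximates a first-order clause set by monadic shallow linear clauses, for which satisfiability is decidable. A model of the approximation yields a model of the input. A conflicting core of the approximation is either lifted to the input or removed by splitting an input clause into instances. The target fragment limits both the splits that can be made and the models that can be found. The complement of a non-linear instance need not be a finite union of instances~\cite{LM87}, so the calculus splits off linear instances only. Moreover, its Horn approximations have the finite model property~\cite{TVW19}. Whether other decidable fragments can serve as the target is one of the closing questions of~\cite{TW15}.

The natural remedy is to attach constraints to clauses. A \emph{dismatching constraint} says that a tuple of terms is not an instance of a given pattern, and so it describes the complement of any instance. Teucke and Weidenbach~\cite{TW17} later proved the non-Horn fragment MSL decidable with \emph{straight} dismatching constraints. Their patterns are linear, and they shorten clause sets without adding expressive power. For Horn clauses, Seidl and Reu\ss~\cite{SR11,RS18} proved decidability with disequations between terms, between subterms, and between homomorphic images. To our knowledge, the non-Horn case with even the constraint $x\neq y$ has remained open, and so has the complexity of the Horn case.

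In this paper we settle both questions and find the boundary of decidability. We allow any finite list of rational quantities such that the quantities of $f(t_1,\dots,t_n)$ are polynomials in those of $t_1,\dots,t_n$. A constraint is a positive Boolean combination of polynomial disequations between such quantities. This covers all the constraints above. It also covers clauses such as
\[
\bigl(\,Q(f(x,y)),\,Q(f(y,z))\imp P(f(x,z)),\,Q(y)\;;\;\; x\neq z\,\wedge\,|x|\cdot|y|\neq|z|\,\bigr),
\]
where $|t|$ is the size of $t$. Satisfiability always refers to Herbrand interpretations over a given finite signature. We show that it is decidable, and that a model of a satisfiable set can be computed (Theorem~\ref{thm:main}). The problem is \ACK-complete, and hardness needs only Horn clauses and $x\neq y$ (Corollary~\ref{cor:complete}). Without constraints, the Horn fragment is complete for exponential time~\cite{GL05}.

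Among constraints that are first-order definable in the term algebra, nothing more is decidable (Theorem~\ref{thm:tri}). For a fixed finite set of such relations over an infinite term algebra there are three cases. If linear patterns suffice to describe all relations, MSL satisfiability is \NEXP-complete. If they do not, but all relations are conjunctions of dismatching constraints, it is \ACK-complete. Otherwise it is undecidable.

To see what a non-linear split achieves, take the clauses
\[
Q(x,x)\imp\;;\qquad Q(g(x),a)\;;\qquad Q(x,y)\imp Q(g(x),g(y)).
\]
Up to polarity, this is the running example of~\cite{TVW19}, where a special transformation for reflexive relations is introduced to handle it. The clauses entail $Q(g^i(a),g^j(a))$ for $i>j$, so all their models are infinite. Split the third clause into the cases $x=y$ and $x\neq y$. The first case is subsumed by $Q(x,x)\imp$. The second case and the clause $Q(g(x),a)$ both follow, in Herbrand interpretations, from $(Q(x,y);\,x\neq y)$. Together with $Q(x,x)\imp$, this constrained clause is a satisfiable over-approximation inside our fragment.

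The decidability proof has two steps. First, we replace an MSL clause set by a dual set whose predicates record where atoms fail. In the dual set, every variable occurs exactly once in the antecedent of its clause. Second, we show that a model of sufficiently many ground instances of such a set can be extrapolated, by the polynomial equations it satisfies, to a model of all instances.

Section~\ref{sec:dual} defines the fragment and constructs the dual set. Section~\ref{sec:core} carries out the extrapolation and proves decidability. Section~\ref{sec:class} contains the lower bounds and the classification, and Section~\ref{sec:related} discusses open questions and related work.

\section{Constrained Shallow Linear Clauses and Their Duals}\label{sec:dual}

Throughout, $\Sigma$ is a finite set of function symbols with at least one constant, and $\T$ is its set of ground terms. Variables and constants have height $0$. A bar, as in $\bar t$, denotes a tuple. A tuple is \emph{linear} if no variable occurs twice in it.

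A \emph{constrained clause} $(\Gamma\imp\Delta;\pi)$ consists of an antecedent $\Gamma$, a succedent $\Delta$ and a constraint $\pi$. Equality does not occur in $\Gamma$ or $\Delta$. The variables of the clause include the free variables of $\pi$, and the constraint $\top$ is omitted. The \emph{ground instances} are the clauses $\Gamma\theta\imp\Delta\theta$ where $\theta$ maps the variables to $\T$ and satisfies $\pi$. All sets $N$ of constrained clauses are finite. A \emph{model} of $N$ is a set of ground atoms that satisfies all its ground instances. We write $N|_h$ for the finite set of ground instances in which all values of $\theta$ have height at most $h$. If $N|_h$ is unsatisfiable, it is a ground conflicting core in the sense of~\cite{TW15}.

\begin{defin}[MSL Clause]
A constrained clause $(\Gamma\imp\Delta;\pi)$ is an \emph{MSL clause} if every atom in $\Delta$ has the form $P(x_1,\dots,x_n)$ or $P(f(x_1,\dots,x_n))$ with $n\geq0$, and no variable occurs twice in $\Delta$.
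\end{defin}

The antecedent is unrestricted. We admit predicates of any arity for convenience. The Monadic transformation of~\cite{TW15} turns $P(\bar x)$ into the shallow atom $T(f_P(\bar x))$, and a predicate that generates $\T$ confines the variables to the old signature.

\begin{defin}[Polynomial Constraint]
A \emph{polynomial interpretation} of dimension $d$ assigns to every $n$-ary $f\in\Sigma$ a polynomial map $\val f\colon(\Q^d)^n\to\Q^d$ with rational coefficients. By composition, a term $t$ with $k$ variables denotes a polynomial map $\val t\colon(\Q^d)^k\to\Q^d$. In particular, a ground term denotes a point of $\Q^d$. A \emph{polynomial constraint} is built with $\wedge$ and $\vee$ from disequations $p(\val{t_1},\dots,\val{t_k})\neq0$, where $p$ is a polynomial over $\Q$.
\end{defin}

Over $\Q$, the conjunction of $p\neq0$ and $p'\neq0$ is $pp'\neq0$, and their disjunction is $p^2+p'^2\neq0$. Hence a polynomial constraint $\pi$ in the variables $\bar x$ is equivalent to a single disequation $p_\pi(\val{\bar x})\neq0$. The signature and the interpretation are part of the input and count towards its size $|N|$.

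\begin{defin}[Dismatching Constraint]
A \emph{dismatching constraint} $\bar t\not\succeq\bar u$ is satisfied by $\theta$ if $\bar t\theta$ is not an instance of $\bar u$. The pattern $\bar u$ need not be linear, and its variables are local to the constraint.
\end{defin}

For example, $s\neq t$ is the constraint $(s,t)\not\succeq(z,z)$.

\begin{lem}[Dismatching is Polynomial]\label{lem:dismatch}
Given finitely many dismatching constraints, one can compute in elementary time a polynomial interpretation and equivalent polynomial constraints.
\end{lem}

\begin{proof}
The map $\langle i,j\rangle=(i+j)^2+i$ is injective on $\Nat^2$. Number the function symbols $f_1,f_2,\dots$ and let
\[
\gamma(f_j(t_1,\dots,t_n))=\langle j,\langle\gamma(t_1),\dots\langle\gamma(t_n),0\rangle\dots\rangle\rangle .
\]
By induction, $\gamma$ is injective on $\T$. Let $k$ bound the heights of the patterns. For every position $\omega$ of length at most $k$ and every $f\in\Sigma$ we use the following coordinates. The value $\gamma_\omega(t)$ is $\gamma(t|_\omega)$ if $\omega$ is a position of $t$, and $0$ otherwise. The value $\chi_{\omega,f}(t)$ is $1$ if $t$ has the symbol $f$ at $\omega$, and $0$ otherwise.

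For $t=g(t_1,\dots,t_n)$, the root coordinates are polynomials in the $\gamma(t_i)$. A coordinate at position $i\omega$ is a coordinate of $t_i$ if $i\le n$, and $0$ otherwise. So the coordinates form a polynomial interpretation.

A ground tuple $\bar t$ is an instance of $\bar u$ if and only if $\chi_{\omega,f}(t_i)=1$ whenever $u_i$ has $f$ at $\omega$, and $\gamma_\omega(t_i)=\gamma_{\omega'}(t_j)$ whenever $u_i|_\omega$ and $u_j|_{\omega'}$ are the same variable. The negation of this condition is a disjunction of polynomial disequations.
\qed
\end{proof}

The coordinates $\gamma_\omega$ also express disequations between subterms selected by paths. If $\varphi$ is a tree homomorphism, then $t\mapsto\val{\varphi(t)}$ is again a polynomial interpretation. Interpretations can be combined by concatenating their coordinates. Hence we may compare subterms of homomorphic images as in~\cite{RS18}, with any number of different homomorphisms.

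Next we describe the models that we are going to build. Let $\Pi$ be the set of unary predicates of $N$. A \emph{type} is a subset of $\Pi$. A \emph{shape} $E(x_1,\dots,x_n)$ is an atom $P(f(x_1,\dots,x_n))$ with $P\in\Pi$, abbreviated $Pf$, or an atom $P(x_1,\dots,x_n)$ with $P\notin\Pi$. Apart from the atoms $P(x)$ with $P\in\Pi$, every atom is an instance $E(\bar s)$ of exactly one shape.

\begin{defin}[Test Automaton]\label{def:aut}
A \emph{test automaton} consists of a polynomial $g_{E,\bar S}$ on $(\Q^d)^n$ for every shape $E$ with $n$ variables and every $n$-tuple $\bar S$ of types. It assigns types to ground terms by
\[
\tau(f(\bar t))=\{P\in\Pi\mid g_{Pf,\tau(\bar t)}(\val{\bar t})\neq0\},
\]
where $\tau$ is applied to tuples componentwise. It defines the interpretation in which $E(\bar t)$ is true if and only if $g_{E,\tau(\bar t)}(\val{\bar t})\neq0$.
\end{defin}

This is a deterministic bottom-up tree automaton with $2^{|\Pi|}$ states, whose transitions test polynomials. The tests cannot be avoided.

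\begin{exmp}\label{ex:nonreg}
Let $\Sigma=a/0,f/2$ and let $N$ consist of $(P(f(x,y));\,x\neq y)$ and $P(f(x,x))\imp$. This set is satisfiable. An ordinary deterministic tree automaton assigns the same state to two distinct terms $s,t$, and hence to $f(s,t)$ and $f(s,s)$. Therefore $P$ is not regular in any model of $N$.
\end{exmp}

A clause set is \emph{normal} if all its succedent atoms are shapes, up to the names of variables. To normalize an MSL clause set, we repeatedly replace a clause with a succedent atom $P(x)$, $P\in\Pi$, by its instances under $\{x\mapsto f(\bar y)\}$ for all $f\in\Sigma$, with $\bar y$ fresh. The result $N'$ is an MSL clause set of at most exponential size with the same ground instances. Only original variables are instantiated, so $N'|_h\subseteq N|_{h+1}$.

The dual set has a unary predicate $Z_S$ for every type $S$, and an $n$-ary predicate $F_{E,\bar S}$ for every $E,\bar S$ as in Definition~\ref{def:aut}. The intended meaning of $Z_S(t)$ is that $t$ satisfies all predicates in $S$. The intended meaning of $F_{E,\bar S}(\bar t)$ is that $E(\bar t)$ fails although all $Z_{S_i}(t_i)$ hold.

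A \emph{labelling} of a clause $(\Gamma\imp\Delta;\pi)$ assigns a type $\lambda(s)$ to every variable of the clause and to every subterm $s$ occurring in $\Gamma$, such that $P\in\lambda(s)$ for every unary atom $P(s)\in\Gamma$. Let $\Gamma_\lambda$ consist of the non-unary atoms of $\Gamma$ and all atoms $P(s)$ where $s$ is a non-variable subterm occurring in $\Gamma$ and $P\in\lambda(s)$. For an atom $B=E(\bar s)$ we write $B^\lambda=F_{E,\lambda(\bar s)}(\bar s)$, and we extend this notation to sets of atoms.

\begin{defin}[Dual Clause Set]
The \emph{dual} $N^*$ of a normal MSL clause set $N$ consists of the following clauses.

\medskip\noindent\textbf{Type.} For every $n$-ary $f\in\Sigma$ and all types $S_1,\dots,S_n,S$:
\[
Z_{S_1}(x_1),\dots,Z_{S_n}(x_n)\;\imp\;Z_S(f(\bar x)),\;\{F_{Pf,\bar S}(\bar x)\mid P\in S\}.
\]
\textbf{Failure.} For every $(\Gamma\imp\Delta;\pi)\in N$ and every labelling $\lambda$ of it:
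\[
\bigl(\,\Delta^\lambda,\;Z_{\lambda(y_1)}(y_1),\dots,Z_{\lambda(y_k)}(y_k)\;\imp\;(\Gamma_\lambda)^\lambda\;;\;\pi\,\bigr),
\]
where $y_1,\dots,y_k$ are the variables of the clause that do not occur in $\Delta$.
\end{defin}

In Example~\ref{ex:nonreg}, the Failure clauses are $(F_{Pf,S_1,S_2}(x,y)\imp\,;\,x\neq y)$ and $Z_S(x)\imp F_{Pf,S,S}(x,x)$.

We call a constrained clause \emph{left-linear} if all arguments in its antecedent are variables and every variable of the clause occurs there exactly once. All clauses of $N^*$ are left-linear, because the succedents of $N$ are shallow and linear.

\begin{lem}[Duality]\label{lem:dual}
Let $N$ be a normal MSL clause set with arbitrary constraints.

\noindent(i)~For an interpretation $I$ let $\T_S=\{t\in\T\mid P(t)\in I\text{ for all }P\in S\}$ and
\[
I^*=\{Z_S(t)\mid t\in\T_S\}\cup\{F_{E,\bar S}(\bar t)\mid t_i\in\T_{S_i}\text{ for all }i,\ E(\bar t)\notin I\}.
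\]
If $I\sat N|_h$, then $I^*\sat N^*|_h$.

\noindent(ii)~Let $K$ be a model of $N^*$. Define $\tau(f(\bar t))=\{P\in\Pi\mid F_{Pf,\tau(\bar t)}(\bar t)\notin K\}$ by recursion. Then $J=\{E(\bar t)\mid F_{E,\tau(\bar t)}(\bar t)\notin K\}$ is a model of $N$.

\noindent In particular, $N$ and $N^*$ are equisatisfiable.
\end{lem}

\begin{proof}
(i)~Suppose that $t_i\in\T_{S_i}$ for all $i$ and that $F_{Pf,\bar S}(\bar t)\notin I^*$ for all $P\in S$. Then $P(f(\bar t))\in I$ for all $P\in S$, that is, $f(\bar t)\in\T_S$. So $I^*$ satisfies the Type clauses.

Now let $\theta$ satisfy $\pi$, have values of height at most $h$, and falsify the Failure clause of $(\Gamma\imp\Delta;\pi)$ and $\lambda$. The antecedent is true, so $x\theta\in\T_{\lambda(x)}$ for every variable $x$, and $\Delta\theta\cap I=\emptyset$. The succedent is false, so the argument for Type clauses shows by induction that $s\theta\in\T_{\lambda(s)}$ for every subterm $s$ in $\Gamma$. For a unary atom $P(s)\in\Gamma$ we have $P\in\lambda(s)$, and thus $P(s\theta)\in I$. For any other atom $E(\bar s)\in\Gamma$ we have $F_{E,\lambda(\bar s)}(\bar s\theta)\notin I^*$, and thus $E(\bar s\theta)\in I$. Hence $I$ falsifies the clause $\Gamma\theta\imp\Delta\theta$ of $N|_h$, a contradiction.

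(ii)~By construction, $P(t)\in J$ if and only if $P\in\tau(t)$. Moreover, $Z_{\tau(t)}(t)\in K$ for every $t\in\T$. For $t=f(\bar t)$ this follows by induction from the Type clause with $\bar S=\tau(\bar t)$ and $S=\tau(t)$, whose $F$-atoms are all false at $\bar t$.

Suppose that $J$ falsifies a ground instance $\Gamma\theta\imp\Delta\theta$. Then $\lambda(s)=\tau(s\theta)$ is a labelling, and $\Gamma_\lambda\theta\subseteq J$. For every $B\in\Delta\cup\Gamma_\lambda$ we have $B^\lambda\theta\in K$ if and only if $B\theta\notin J$. Therefore the Failure clause for $\lambda$ has a true antecedent and a false succedent under $\theta$. This contradicts $K\sat N^*$.
\qed
\end{proof}

\section{Bounding the Conflicting Core}\label{sec:core}

We now show that a model of finitely many ground instances can be lifted to a model of all of them. We write $\Ack$ for the Ackermann function $F_\omega$ of~\cite{Schmitz16}. The class \ACK\ consists of the problems decidable in time $\Ack(\rho(n))$ for some primitive recursive $\rho$. Hardness refers to primitive recursive reductions. An elementary function of such a bound is dominated by another bound of this form~\cite[Lemma~4.6]{Schmitz16}.

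We need the following quantitative form of Dickson's lemma. A sequence $v_0,v_1,\dots$ in $\Nat^m$ is \emph{bad} if there are no $k<l$ with $v_k\leq v_l$ componentwise. For $c\geq2$, let $\ell(m,c)$ be the greatest length of a bad sequence in which all entries of $v_k$ are at most $c^{k+1}$. Then
\begin{equation}\label{eq:dickson}
\ell(m,c)\leq\Ack(\rho_0(m+c))
\end{equation}
for a primitive recursive $\rho_0$. For fixed $m$, the length $\ell(m,c)$ has a primitive recursive bound in $c$. These are the length bounds of~\cite{FFSS11} and~\cite[Sections~3.2.2 and~4.1.2]{Schmitz16}. They apply with a fixed elementary control function because $c^{k+1}<2^{2^{k+c}}$.

\begin{exmp}
Let $\Sigma=a/0,g/1$ and $\val{g^n(a)}=n$. Consider the left-linear clauses $X(a,a)$ and $X(x,y)\imp X(g(x),g(y))$ and $(X(x,y)\imp\,;\,x\neq y)$. The first ground instances put the points $(0,0)$ and $(1,1)$ into $X$. The polynomials of degree at most one that vanish on them are the multiples of $x-y$. Their zero set, the diagonal, is a model of all instances.

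Left-linearity is essential. The even and the odd numbers satisfy the clause $X(x),Y(x)\imp$, but only the zero polynomial vanishes on either set.
\end{exmp}

Let $M$ be a left-linear clause set with polynomial constraints of dimension $d$. We fix the following parameters.
\begin{itemize}
\item $q\geq1$ bounds the number of predicates, and $m$ is $d$ times their greatest arity.
\item $e\geq1$ bounds the heights of the terms in $M$.
\item $c\geq\max(2,q)$ is such that $\deg p_\pi+\sum_j\deg\val{\bar s_j}\leq c$ for every clause with constraint $\pi$ and succedent $Y_1(\bar s_1),\dots,Y_l(\bar s_l)$. The degree of a polynomial map is the greatest total degree of a component. Zero and empty maps have degree~$0$.
\item $L$ is any upper bound on $\ell(m+2,c)$.
\item $D^*=c^{L+1}$ and $H=e\,q\,(D^*+1)^m$.
\end{itemize}
For $W\subseteq\Q^n$, let $\Van_D(W)$ be the vector space of polynomials over $\Q$ of degree at most $D$ that vanish on $W$. Given an interpretation $I$ and a predicate $X$, let
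\[
X_h=\{\val{\bar t}\mid X(\bar t)\in I\text{ and all }t_i\text{ have height at most }h\}.
\]

\subsubsection{Choosing the Height.}
A clause can produce terms that are higher than the values of its variables. We first find a height at which polynomials of degree at most $D^*$ do not notice this growth.

\begin{lem}[Stable Height]\label{lem:height}
For every interpretation $I$ there is an $h\leq H$ such that $\Van_{D^*}(X_h)=\Van_{D^*}(X_{h+e})$ for all predicates $X$ of $M$.
\end{lem}

\begin{proof}
Let $b=q(D^*+1)^m$. The spaces $\Van_{D^*}(X_{je})$ shrink as $j$ grows, and the sum of their dimensions over all $X$ lies between $0$ and $b$. Hence, for some $j\leq b$, this sum is the same for $j$ and $j+1$. Take $h=je$.
\qed
\end{proof}

\subsubsection{Choosing the Degree.}
Substituting a clause's terms into polynomials raises their degree. We next find a degree at which this increase gives no new equations.

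\begin{lem}[Degree Gap]\label{lem:gap}
Let $W_i\subseteq\Q^{m_i}$ with $m_i\leq m$ for $1\leq i\leq q$. There is a $D\geq1$ with $cD\leq D^*$ such that, for every $i$, the space $\Van_{cD}(W_i)$ is contained in the ideal generated by $\Van_D(W_i)$.
\end{lem}

\begin{proof}
Fix a monomial order that compares total degrees first. Consider the leading monomials of all non-zero polynomials that vanish on $W_i$. Call such a monomial \emph{$i$-minimal} if no other one divides it.

We claim that for some $k\leq L$ there is no $i$-minimal monomial, for any $i$, whose degree lies in $(c^k,c^{k+1}]$. Otherwise, choose an $i_k$-minimal monomial $\mu_k$ with degree in this interval for each $k=0,\dots,L$. Let $v_k\in\Nat^{m+2}$ be its exponent vector, padded with zeros and followed by $i_k$ and $q-i_k$. All entries of $v_k$ are at most $c^{k+1}$. If $v_k\leq v_l$ for some $k<l$, then $i_k=i_l$ and $\mu_k$ properly divides $\mu_l$, which contradicts minimality. So the sequence is bad and has length $L+1>\ell(m+2,c)$. This is impossible, and the claim follows.

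Let $D=c^k$ for such a $k$, and let $0\neq g\in\Van_{cD}(W_i)$. The leading monomial of $g$ is divisible by an $i$-minimal monomial $\mu$. The degree of $\mu$ is at most $cD$, and hence at most $D$. By the choice of the order, $\mu$ is the leading monomial of some $g'\in\Van_D(W_i)$. Subtracting a scalar multiple of a monomial times $g'$ cancels the leading term of $g$. The difference lies in $\Van_{cD}(W_i)$, and it is zero or has a smaller leading monomial. The lemma follows by induction on leading monomials.
\qed
\end{proof}

\subsubsection{Lifting the Partial Model.}
Given $I$, take $h$ from Lemma~\ref{lem:height}. Then take $D$ from Lemma~\ref{lem:gap}, applied to the sets $X_h$. This order of choices is possible because the bound $D^*$ does not depend on those sets. Let $V_X$ be the set of common rational zeros of $\Van_D(X_h)$. The two lemmas give:
\begin{enumerate}
\item[(a)] Every polynomial in $\Van_D(X_h)$ vanishes on $X_{h+e}$.
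\item[(b)] Every polynomial in $\Van_{cD}(X_h)$ vanishes on $V_X$.
\end{enumerate}

\begin{lem}[Lifting]\label{lem:lift}
If $I\sat M|_H$, then $K=\{X(\bar t)\mid\val{\bar t}\in V_X\}$ is a model of $M$.
\end{lem}

\begin{proof}
Suppose that $K$ falsifies a ground instance of the clause
\[
\bigl(X^1(\bar x_1),\dots,X^r(\bar x_r)\imp Y^1(\bar s_1),\dots,Y^l(\bar s_l)\,;\,\pi\bigr).
\]
By left-linearity, the blocks $\bar x_1,\dots,\bar x_r$ partition the variables. Their values in the false instance form a point $\xi\in V_{X^1}\times\dots\times V_{X^r}$ with $p_\pi(\xi)\neq0$ and $\val{\bar s_j}(\xi)\notin V_{Y^j}$ for all $j$. Choose $g_j\in\Van_D(Y^j_h)$ with $g_j(\val{\bar s_j}(\xi))\neq0$, and let
\[
G=p_\pi\cdot\prod_{j=1}^{l}\bigl(g_j\circ\val{\bar s_j}\bigr).
\]
Then $G(\xi)\neq0$ and $\deg G\leq cD$.

We first show that $G$ vanishes on $X^1_h\times\dots\times X^r_h$. No variable is repeated in the antecedent. So each point of this product consists of the values of some substitution $\theta$ by terms of height at most $h$ that makes the antecedent true in $I$. If $\theta$ violates $\pi$, then $p_\pi$ vanishes at the point. Otherwise the instance belongs to $M|_H$, and $Y^j(\bar s_j\theta)\in I$ for some $j$. In that case $\val{\bar s_j\theta}\in Y^j_{h+e}$, and the $j$-th factor of the product vanishes by~(a).

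Now we replace the sets $X^i_h$ by $V_{X^i}$, one at a time. Assume that $G$ vanishes on
\[
V_{X^1}\times\dots\times V_{X^{i-1}}\times X^i_h\times\dots\times X^r_h .
\]
Fix all blocks except the $i$-th at points of the respective sets. This turns $G$ into a polynomial in $\Van_{cD}(X^i_h)$, which vanishes on $V_{X^i}$ by~(b). After $r$ steps we find that $G$ vanishes on $V_{X^1}\times\dots\times V_{X^r}$. This contradicts $G(\xi)\neq0$.
\qed
\end{proof}

\begin{theorem}[Decidability and Model Building]\label{thm:main}
There is a primitive recursive function $\rho$ such that the following are equivalent for every MSL clause set $N$ with polynomial or dismatching constraints.
\begin{enumerate}
\item[(i)] $N$ is satisfiable.
\item[(ii)] The finite ground set $N|_{\Ack(\rho(|N|))}$ is satisfiable.
\item[(iii)] Some test automaton defines a model of $N$.
\end{enumerate}
Satisfiability is in \ACK, and an automaton as in~(iii) can be computed within such a time bound. For polynomial constraints of fixed dimension, and a fixed bound on the arities of function and predicate symbols, the time is primitive recursive.
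\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dismatch} we may assume that all constraints are polynomial. Let $N'$ be the normal form of $N$, and let $M=(N')^*$. The set $M$ and its parameters $q,m,e,c$ can be computed in elementary time. Take $L$ from~(\ref{eq:dickson}). Then $H+1\leq\Ack(\rho(|N|))$ for a suitable primitive recursive $\rho$.

Clearly (iii) implies (i), and (i) implies (ii). Let $I$ satisfy the set in~(ii). Then $I\sat N'|_H$, and so $I^*\sat M|_H$ by Lemma~\ref{lem:dual}(i). Lemma~\ref{lem:lift}, applied to $I^*$, yields a model $K$ of $M$. For $X=F_{E,\bar S}$, let $g_{E,\bar S}$ be the sum of the squares of a basis of $\Van_D(X_h)$. Then $F_{E,\bar S}(\bar t)\notin K$ if and only if $g_{E,\bar S}(\val{\bar t})\neq0$. Hence this test automaton defines the model $J$ of Lemma~\ref{lem:dual}(ii), which proves~(iii).

The algorithm constructs $N|_{H+1}$ and tests it for propositional satisfiability. From a model of this set, Gaussian elimination gives the spaces $\Van_{D^*}(X_j)$ for $j\leq H+e$ and their leading monomials. These determine $h$, $D$ and the automaton. All steps are elementary in $H+|N|$. If the dimension and the arities are bounded, then so is $m$, and $L$ can be chosen primitive recursive in $c$.
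\qed
\end{proof}

For approximation-refinement, the theorem permits a split along an arbitrary substitution $\sigma$. A clause $(C;\pi)$ with variables $\bar x$ has the same ground instances as the two clauses
\[
(C\sigma;\,\pi\sigma)\qquad\text{and}\qquad(C;\;\pi\wedge\bar x\not\succeq\bar x\sigma).
\]
The approximation rules of~\cite{TW17} only copy, rename and conjoin constraints. So Theorem~\ref{thm:main} decides the MSL sets that they produce after any number of such splits.

\section{Classifying the Constraints}\label{sec:class}

In this section, $\Sigma$ is fixed and contains a constant $a$ and a non-constant symbol $f$. A relation $R\subseteq\T^n$ is \emph{definable} if it is first-order definable in the term algebra $\T$ with equality. For a finite set $\Rel$ of relations, $\mathrm{MSL}(\Rel)$ denotes the satisfiability problem for MSL clause sets whose constraints are conjunctions of atoms $R(\bar t)$, where $R\in\Rel$ and the terms $\bar t$ are arbitrary.

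Let $\inst(\bar u)$ be the set of ground instances of $\bar u$. By quantifier elimination for term algebras~\cite{Maher88,CL89}, the definable relations are exactly the Boolean combinations of such sets. A relation is \emph{explicit} if it is a finite union of sets $\inst(\bar u)$. It is \emph{linear} if, in addition, the tuples $\bar u$ can be chosen linear. Thus $R$ is a conjunction of dismatching constraints $\bar x\not\succeq\bar u$ if and only if its complement is explicit. A relation is linear if and only if membership depends only on the symbols down to some fixed depth. Hence linear relations are closed under Boolean operations.

\begin{defin}[Simulation]
Let $\suc(x)=f(x,a,\dots,a)$. A sequence of \emph{numerals} is a sequence $\nu_i=\suc^{\alpha i+\beta}(a)$, $i\in\Nat$, with $\alpha\geq1$ and $\beta\geq0$. A relation $R$ \emph{simulates equality} if there are numerals and a tuple of terms $\bar r(x,y)$ such that $\bar r(\nu_i,\nu_j)\in R$ if and only if $i=j$. It \emph{simulates disequality} if its complement simulates equality.
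\end{defin}

We write $x^+$ for $\suc^\alpha(x)$, so that $\nu_i^+=\nu_{i+1}$.

\subsubsection{Simulating Disequality.}
A \emph{reset machine} has finitely many states and counters over $\Nat$. A transition changes the state and increments, decrements or resets one counter. A decrement is blocked at zero. It is \ACK-hard to decide whether a state $q_f$ is reachable from a state $q_0$ with all counters zero~\cite{Schnoebelen10,Schmitz16}.

If a counter is stored as one numeral, the obvious clause for a decrement has a succedent that is not shallow. We therefore store a counter as the difference of two numerals, so that both increment and decrement add a successor in the antecedent.

\begin{lem}[Disequality is Ackermann-Hard]\label{lem:ack}
If $R$ simulates disequality, then $\mathrm{MSL}(\{R\})$ is \ACK-hard, even for Horn clauses.
\end{lem}

\begin{proof}
Let the machine have $n$ counters. For each state $q$ take a predicate $P_q$ of arity $2n$, and let $\bar z=(x_1,y_1,\dots,x_n,y_n)$. We use the clauses $P_{q_f}(\bar z)$ and $P_{q_0}(\nu_0,\dots,\nu_0)\imp$. For each transition from $q$ to $q'$ on counter $k$ we add one clause:
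\[
\begin{array}{l@{\qquad}l}
\text{increment:}&P_{q'}(\bar z)\{x_k\mapsto x_k^+\}\imp P_q(\bar z),\\[2pt]
\text{decrement:}&\bigl(P_{q'}(\bar z)\{y_k\mapsto y_k^+\}\imp P_q(\bar z)\,;\;R(\bar r(x_k,y_k))\bigr),\\[2pt]
\text{reset:}&P_{q'}(\bar z)\{x_k\mapsto\nu_0,\,y_k\mapsto\nu_0\}\imp P_q(\bar z).
\end{array}
\]
These are MSL Horn clauses. An atom $P_q(\nu_{i_1},\nu_{j_1},\dots,\nu_{i_n},\nu_{j_n})$ with $i_k\geq j_k$ for all $k$ represents the configuration with state $q$ and counter values $i_k-j_k$.

Every variable of a transition clause occurs in its succedent. So the ground instances of transition clauses whose succedent represents a configuration correspond exactly to the transitions enabled in that configuration. The antecedent of such an instance represents the successor configuration. By induction on derivations and on runs, a representing atom belongs to the least model of the definite clauses if and only if $q_f$ is reachable from its configuration. Hence the clause set is unsatisfiable if and only if $q_f$ is reachable from the initial configuration. The class \ACK\ is closed under complement.
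\qed
\end{proof}

\begin{cor}[Completeness]\label{cor:complete}
Satisfiability of MSL clause sets with polynomial or dismatching constraints is \ACK-complete. It remains so for Horn clauses whose only constraints have the form $x\neq y$. Even for these, the least $h$ such that $N|_h$ is unsatisfiable has no primitive recursive bound in $|N|$.
\end{cor}

\begin{proof}
Completeness follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:ack}. A primitive recursive bound on $h$ would give a primitive recursive decision procedure, which no \ACK-hard problem has.
\qed
\end{proof}

The reduction also works after replacing each $P_q(\bar z)$ by $P_q(g(\bar z))$ for a new function symbol $g$. So the lower bound holds for strictly monadic clauses, and for the class of~\cite{SR11}, when the signature is part of the input.

\subsubsection{Simulating Equality.}
With equality on numerals, both a zero test and an exact predecessor are available.

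\begin{lem}[Equality is Undecidable]\label{lem:undec}
If $R$ simulates equality, then $\mathrm{MSL}(\{R\})$ is $\Pi^0_1$-hard, even for Horn clauses.
\end{lem}

\begin{proof}
Write $s\approx t$ for $R(\bar r(s,t))$. The numerals form a regular tree language. So they are the least interpretation of a predicate $\mathit{Num}$ under finitely many unconstrained MSL Horn clauses. Given a two-counter machine, add $P_{q_f}(x,y)$ and $P_{q_0}(\nu_0,\nu_0)\imp$. For a transition from $q$ to $q'$ on the first counter, add
\[
\begin{array}{l@{\qquad}l}
\text{increment:}&P_{q'}(x^+,y)\imp P_q(x,y),\\[2pt]
\text{zero test:}&\bigl(P_{q'}(x,y)\imp P_q(x,y)\,;\;x\approx\nu_0\bigr),\\[2pt]
\text{decrement:}&\bigl(\mathit{Num}(z),P_{q'}(z,y)\imp P_q(x,y)\,;\;x\approx z^+\bigr).
\end{array}
\]
Treat the second counter symmetrically. As in Lemma~\ref{lem:ack}, the atom $P_q(\nu_i,\nu_j)$ is derivable if and only if the machine reaches $q_f$ from $(q,i,j)$. Hence the set is satisfiable if and only if the machine does not halt.
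\qed
\end{proof}

\subsubsection{Finding a Simulation.}
It remains to show that these two simulations account for all definable relations. We repeatedly use a basic fact about unification.
\begin{itemize}
\item[($*$)] Let $s,t$ be distinct unifiable terms. At some common position, one of them has a variable $w$ and the other has a subterm $u$ with $w\notin\vars(u)$. Every unifier of $s$ and $t$ unifies $w$ and $u$.
\end{itemize}
Let $\phi(w_1,\dots,w_n)$ be a Boolean combination of equations. Its \emph{generic value} is obtained by taking an equation to be true exactly if its two sides are identical terms. A \emph{hyperplane} is the set of solutions in $\T^n$ of an equation $w_i=u$, where $u$ is a term in the other variables. It is \emph{ground} if $u$ is ground.

\begin{lem}[Generic Points]\label{lem:generic}
Let all terms in $\phi$ have height at most $b$. Let $\theta$ map the variables to ground terms whose heights exceed $b$ and differ pairwise by more than $b$. Then $\phi\theta$ has the generic value of $\phi$.
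\end{lem}

\begin{proof}
Suppose that $\theta$ unifies two distinct terms of $\phi$, and take $w,u$ from~($*$). If $u$ is ground, its height is less than that of $w\theta$. Otherwise, let $v\neq w$ be the variable of $u$ with the highest value. The heights of $v\theta$ and $u\theta=w\theta$ then differ by at most $b$. Both cases are contradictory.
\qed
\end{proof}

\begin{lem}[Extracting Equality]\label{lem:extract}
Let $R\subseteq\T^n$ be defined by a generically false Boolean combination $\phi$ of equations. Then $R$ is covered by finitely many ground hyperplanes, or it simulates equality.
\end{lem}

\begin{proof}
Assume that $R$ is not so covered. Partition $R$ according to which equations of $\phi$ are true. One of the finitely many classes is not so covered either. Let $\mathcal E$ be its set of true equations, and let $\sigma$ be an idempotent most general unifier of $\mathcal E$ that introduces no new variables.

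No $w_i\sigma$ is ground, since otherwise the class lies on a ground hyperplane. The substitution $\sigma$ unifies the equations in $\mathcal E$. It unifies no other equation of $\phi$, since the members of the class are instances of $\sigma$. Thus $\phi\sigma$ is generically true.

Apply the bindings of $\sigma$ to $\phi$ one after another. At some step the generic value changes from false to true. So there are a generically false instance $\psi$ of $\phi$ and a binding $w\mapsto u$, with $u$ not ground, such that $\psi\{w\mapsto u\}$ is generically true. Choose $y\in\vars(u)$ and a fresh variable $x$. Let
\[
\eta=\{w\mapsto u\{y\mapsto x\}\}\qquad\text{and}\qquad\chi=\psi\eta .
\]
Then $\chi\{x\mapsto y\}=\psi\{w\mapsto u\}$ is generically true.

We claim that $\chi$ is generically false. It suffices to show that $\eta$ unifies no two distinct terms of $\psi$. Otherwise, ($*$) gives a variable $v$ and a term $t$, both occurring in $\psi$, with $v\notin\vars(t)$ and $v\eta=t\eta$. The variable $w$ occurs in at least one of $v,t$ because $v\neq t$, and it does not occur in both. Hence $x$ occurs in exactly one of $v\eta$ and $t\eta$, a contradiction.

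We have $\chi=\phi(\bar r)$ for a tuple $\bar r$ with variables among $x,y,z_1,\dots,z_l$. Let $\alpha$ exceed the heights of all terms in $\chi$. Substitute $\suc^{\alpha k}(a)$ for $z_k$, and let $\nu_i=\suc^{\alpha(l+1+i)}(a)$. Now put $x=\nu_i$ and $y=\nu_j$. If $i\neq j$, then $\chi$ is false by Lemma~\ref{lem:generic}. If $i=j$, then $\chi$ is true by the same lemma applied to $\chi\{x\mapsto y\}$. So $R$ simulates equality.
\qed
\end{proof}

\begin{lem}[Structure of Definable Relations]\label{lem:structure}
Let $R$ be a definable relation that does not simulate equality. Then
(i)~the complement of $R$ is explicit, and
(ii)~if $R$ does not simulate disequality either, then $R$ is linear.
\end{lem}

\begin{proof}
For a tuple $\bar p$ with variables $w_1,\dots,w_k$, let $R_{\bar p}=\{\bar t\in\T^k\mid\bar p(\bar t)\in R\}$. Whatever $R_{\bar p}$ simulates, $R$ simulates too. The map $\bar t\mapsto\bar p(\bar t)$ sends explicit relations to explicit relations. If $\bar p$ is linear, it also sends linear relations to linear relations.

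Write $R$ as a Boolean combination of sets $\inst(\bar u)$, and let $b$ exceed the heights of all these patterns. Consider the linear tuples $\bar p$ that have function symbols at all positions of depth less than $b$ and variables at all positions of depth $b$. There are finitely many up to renaming, and their instances cover all tuples of the arity of $R$. For each of them, the condition $\bar p(\bar t)\in\inst(\bar u)$ is either always false or a conjunction of equations between subterms of $\bar p$. It therefore suffices to prove the lemma for relations $R\subseteq\T^n$ defined by a Boolean combination $\phi$ of equations.

We use induction on $n$. The case $n=0$ is trivial. For a hyperplane $U$ given by $w_i=u$, the induction hypothesis applies to $\phi\{w_i\mapsto u\}$. It shows that $U\setminus R$ is explicit. Under the assumption of~(ii), it also shows that $U\cap R$ is linear if $U$ is ground.

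(i)~Suppose that $\phi$ is generically true. Every tuple outside $R$ then solves an equation of $\phi$ whose sides are distinct. By~($*$), the complement of $R$ is covered by finitely many hyperplanes $U_j$. It is therefore the union of the explicit relations $U_j\setminus R$.

Suppose that $\phi$ is generically false. By Lemma~\ref{lem:extract}, finitely many ground hyperplanes $U_j$ cover $R$. The complement of $R$ is the union of the linear relation $\T^n\setminus\bigcup_jU_j$ and the explicit relations $U_j\setminus R$.

(ii)~The assumptions and the conclusion are invariant under complement, so we may assume that $\phi$ is generically false. Again, finitely many ground hyperplanes $U_j$ cover $R$. Hence $R$ is the union of the linear relations $U_j\cap R$.
\qed
\end{proof}

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $\Sigma$ be a finite signature with a constant and a non-constant symbol, and let $\Rel$ be a finite set of definable relations.
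\begin{enumerate}
\item[(1)] If all relations in $\Rel$ are linear, then $\mathrm{MSL}(\Rel)$ is \NEXP-complete.
\item[(2)] If all relations in $\Rel$ have explicit complements and some relation is not linear, then $\mathrm{MSL}(\Rel)$ is \ACK-complete.
\item[(3)] In all other cases, $\mathrm{MSL}(\Rel)$ is $\Pi^0_1$-complete.
\end{enumerate}
The lower bounds in (2) and (3) hold for Horn clauses.
\end{theorem}

\begin{proof}
(3)~Some $R\in\Rel$ has a complement that is not explicit. By Lemma~\ref{lem:structure}(i) it simulates equality, and Lemma~\ref{lem:undec} gives hardness. Membership in $\Pi^0_1$ follows from propositional compactness, because the sets $N|_h$ are computable.

(2)~Every constraint is a conjunction of dismatching constraints, so Theorem~\ref{thm:main} gives the upper bound. In particular the problem is decidable, and by Lemma~\ref{lem:undec} no relation in $\Rel$ simulates equality. By Lemma~\ref{lem:structure}(ii), a non-linear relation in $\Rel$ simulates disequality. Lemma~\ref{lem:ack} gives hardness.

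(1)~A linear relation is the least interpretation of a new predicate under finitely many unconstrained MSL Horn clauses, with one auxiliary predicate for each subterm of its patterns. Add these clauses and move the constraints into the antecedents. This preserves satisfiability in both directions, because the new predicates occur only negatively outside their definitions.

The dual of the normal form of the resulting set can be computed in exponential time. It is left-linear and unconstrained. Such a set is satisfiable if and only if the propositional set obtained by erasing all arguments is satisfiable. In one direction, make a propositional variable true if its predicate is non-empty. In the other, interpret each predicate as full or empty. So the problem is in \NEXP.

For hardness, we reduce from satisfiability of equality-free clause sets whose only function symbols are constants $b_1,\dots,b_k$, which is \NEXP-hard~\cite{Lewis80}. Replace $b_i$ by $\suc^i(a)$. Polynomially many MSL Horn clauses define predicates $A_i$ with least interpretation $\{\suc^i(a)\}$. Add the clauses $A_i(x),A_i(y)\imp\mathit{Eq}(x,y)$. In each input clause, add $\mathit{Eq}(x,x)$ to the antecedent for each variable $x$. Then replace each argument occurrence $t$ in the succedent by a fresh variable $y$, and add $\mathit{Eq}(t,y)$ to the antecedent. The result is an MSL clause set. We may assume that $\mathit{Eq}$ has its least interpretation, and the instances whose $\mathit{Eq}$-atoms are true then correspond exactly to the ground instances of the input.
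\qed
\end{proof}

\section{Future and Related Work}\label{sec:related}

Theorem~\ref{thm:main} decides each approximation that arises from non-linear splits. It does not say which splits to choose, and we make no claim about termination of the surrounding refinement loop. Grounding up to an Ackermannian height is not a practical algorithm either. The proof suggests an incremental one: solve $N|_h$ for growing $h$, and stop as soon as the set is unsatisfiable or some degree $D$ has properties (a) and~(b).

The reduction in Lemma~\ref{lem:ack} uses unbounded arity. For bounded dimension and arity we have a primitive recursive upper bound, but not the exact complexity. There is also a limit to model-based guidance. The truth of an arbitrary clause in the model of a test automaton is undecidable, since the clause $P(\bar x)$ can state that a polynomial has no zero in the natural numbers. It would be useful to identify classes of tests for which clause evaluation is decidable.

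\subsubsection{Related Work}
The monadic shallow linear Horn fragment is due to Weidenbach~\cite{Weidenbach99}. It was found independently, as the class $\mathcal H_1$, by Nielson, Nielson and Seidl~\cite{NNS02}; see also~\cite{GL05}. The closest results to ours are the decidability of its non-Horn extension with straight dismatching constraints~\cite{TW17}, and of its Horn extensions by term, path and homomorphism disequalities~\cite{SR11,RS18}. These proofs saturate or normalize the clause set. Theorem~\ref{thm:main} combines non-Horn clauses with all these constraints, by a semantic argument. Our use of sets of predicates as states follows the usual subset construction, which also underlies the finite models of~\cite{TVW19}. Example~\ref{ex:nonreg} shows that states alone no longer suffice.

Polynomial ideals have been used for several related decision problems, and Section~\ref{sec:core} builds on this method. M\"uller-Olm and Seidl~\cite{MS04} compute invariants of polynomial programs with disequality guards. Seidl, Maneth and Kemper~\cite{SMK18} decide equivalence of deterministic top-down tree-to-string transducers by polynomial encodings and inductive ideals, and their proof also passes to closures of products. Benedikt, Duff, Sharad and Worrell~\cite{BDSW17} obtain Ackermannian bounds for zeroness of polynomial automata, with a lower bound from reset systems. Bounds on chains of ideals go back to Seidenberg~\cite{Seidenberg71}, and their treatment by monomials to Moreno Soc\'ias~\cite{Moreno92}. What we add is the duality of Lemma~\ref{lem:dual}, which makes the method applicable to deep, non-linear antecedents and to disjunctive succedents. The two choices in Section~\ref{sec:core} then let it start from an arbitrary finite partial model, so that no least model is needed.

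The distinction between linear and non-linear patterns behind Lemma~\ref{lem:structure} goes back to Lassez and Marriott~\cite{LM87}. Dismatching constraints are also used in Inst-Gen~\cite{Korovin13}, where they block redundant instances.

\end{document}
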